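\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{open}[thm]{Open Problem}

\newcommand{\dft}[1]{\textbf{\textit{#1}}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\e}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\MSS}{MSS}

\title{Room for Three in Seven: Hardness Gaps and Worst-Case Size of Three-Dimensional Stable Submatchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ng and Hirschberg proved in 1991 that deciding the existence of a stable matching into triples is NP-complete, both with three genders (3GSM) and without genders (3PSA). In 2014, Ostrovsky and Rosenbaum proposed the maximum stable submarriage and submatching problems. They stated that both are NP-hard to approximate within an unspecified constant close to $1$, and they asked for a better explicit constant and for the worst-case size of an optimal solution.

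We prove that, for every fixed $\e>0$, it is NP-hard to distinguish 3GSM instances that have a stable marriage of all $n$ families from those in which every stable submarriage has at most $(3/4+\e)n$ families. For 3PSA we prove the same with $1/2$ in place of $3/4$. Unless $\mathrm{P}=\mathrm{NP}$, these constants cannot be lowered below $1/2$ and $3/7$, respectively. We also determine the worst case for 3PSA up to an additive constant: over all preferences for $3n$ players, the smallest possible size of a maximum stable submatching is $3n/7+O(1)$.
\end{abstract}

\section{Introduction}

\subsection{Previous Work}

Two-sided markets always have stable marriages \cite{GS62}, and Knuth \cite{Knuth76} asked what happens when a third side is added. Stable marriages may then fail to exist \cite{Alkan88}. Deciding existence is NP-complete for the three gender stable marriage problem (3GSM) and for its genderless version, the three person stable assignment problem (3PSA) \cite{NH91}. This remains true for consistent preferences \cite{Huang07}.

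One response is to match as many players as possible so that the matched players are stable among themselves, a condition also known as internal stability \cite{LTF14}. For roommates matched in pairs, Tan \cite{Tan90} solved this problem in polynomial time. Ostrovsky and Rosenbaum \cite{OR14} introduced the versions for triples, 3G-MSS and 3PSA-MSS. For these problems their main theorem asserts that, for some $c<1$, it is NP-hard to tell whether all players or at most a $c$ fraction of them can be matched stably. They remark that their $c$ is close to $1$ and ask for a better, explicit value. They also ask how small a maximum stable submarriage or submatching can be. We know of no later publication that gives an explicit constant.

The argument of \cite{OR14} passes through a second objective, the number of stable triples in a complete marriage. We make no claim about the approximability of that objective, and our proofs use no result of \cite{OR14} (see Remark~\ref{rem:or}).

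\subsection{Overview of our results}

\subsubsection{Three gender stable marriage (3GSM)}

\begin{thm}[Consequence of Theorem~\ref{thm:gsm}]
\label{thm:gsm-informal}
For every constant $c>3/4$, it is NP-hard to approximate 3G-MSS within a factor $c$, even on instances that have a stable marriage.
\end{thm}

The theorems of Aharoni and Fleiner \cite{AF03} and F\"uredi \cite{Furedi81} together imply that at least half of the players can always be married stably (Proposition~\ref{prop:floor}). So the gap problem behind Theorem~\ref{thm:gsm-informal} is trivial for $c<1/2$.

\subsubsection{Three person stable assignment (3PSA)}

\begin{thm}[Consequence of Theorem~\ref{thm:psa}]
For every constant $c>1/2$, it is NP-hard to approximate 3PSA-MSS within a factor $c$, even on instances that have a stable matching.
\end{thm}

Here the gap problem is easy for $c<3/7$, and $3/7$ is exactly the fraction of players that can be guaranteed in large instances.

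\begin{thm}
\label{thm:extremal}
Every 3PSA instance with $3n$ players has a stable submatching with at least $(3n-2)/7$ triples. For every sufficiently large $n$, some instance with $3n$ players has no stable submatching with more than $\lceil 3n/7\rceil+84$ triples.
\end{thm}

A reduction with a large gap faces two difficulties. A player who is supposed to enforce a constraint can be left unmatched, and a triple that is supposed to be only a threat can be used in the matching. In both reductions we divide the players into small groups, each of which can account for only one triple, and we make every use of a threat consume such a group. For 3GSM the groups are the cyclic triangles familiar from the roommates example of Gale and Shapley \cite{GS62}, and the constraints come from Feige's covering construction \cite{Feige98}. For 3PSA we build a group of six players and take the constraints from Dinur, Guruswami, Khot and Regev \cite{DGKR05}. A group of seven players gives Theorem~\ref{thm:extremal}.

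\section{Background and Definitions}

\subsection{Stable submarriages and submatchings}

An instance $P$ of \dft{3GSM} has $n$ women, $n$ men and $n$ dogs, and a \dft{triple} (or family) consists of one player of each gender. An instance $P$ of \dft{3PSA} has $3n$ players, any three of whom form a triple. In both problems each player strictly ranks all triples containing that player.

A \dft{submatching} $S$, called a \dft{submarriage} in 3GSM, is a set of disjoint triples. A triple is \dft{unstable} if its three members are matched in $S$ and each prefers it to their triple in $S$. If there is no unstable triple, $S$ is \dft{stable}. We write $\MSS(P)$ for the largest size of a stable submatching. The problems \dft{Gap$_c$-3G-MSS} and \dft{Gap$_c$-3PSA-MSS} are to distinguish $\MSS(P)=n$ from $\MSS(P)\le cn$.

In our constructions, comparisons left unspecified may be settled arbitrarily.

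\begin{rem}
\label{rem:or}
The hardness proof in \cite{OR14} uses the assertion that certain block preferences \cite[Section 3.1]{OR14} force $\Omega(n^3)$ unstable triples, whatever the order inside each block. This does not hold as written. In the notation of that paper, take $n/4$ families of each of the types $A_1B_1D_1$, $A_1B_2D_2$, $A_2B_2D_1$ and $A_2B_1D_2$, and let every player rank their own family first within its block. A woman can then prefer only triples of type $A_1B_1D_1$ or $A_2B_2D_1$. The dog refuses the former and the man refuses the latter, so the marriage is stable.
\end{rem}

\subsection{Two hard problems}

Appendix~\ref{app:sources} derives the next two lemmas from known results. The first is a form of Feige's hardness result for maximum coverage \cite{Feige98}. Its input is a finite set $X$ partitioned into \dft{classes}, together with a map $h:X\times[q]\to X$. A \dft{labeling} is a function $s:X\to[q]$ that is constant on each class. It defines the map $h_s(x)=h(x,s(x))$.

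\begin{lem}
\label{lem:cover}
For some constant $q$, it is NP-hard to distinguish the following cases.
\begin{description}
\item[Yes:] $h_s$ is a bijection for some labeling $s$.
\item[No:] $\abs{h_s(X)}\le\frac23\abs{X}$ for every labeling $s$.
\end{description}
\end{lem}

The input to the second problem is a hypergraph $H$ whose edges have at most three vertices, together with a list of $b$ \dft{quintuples} $(v_z)_{z\in\Z_5}$ of vertices. Repetitions are allowed, both in the list and inside a quintuple. A set of vertices is \dft{independent} if it contains no edge.

\begin{lem}
\label{lem:quint}
For every $\e>0$, it is NP-hard to distinguish the following cases.
\begin{description}
\item[Yes:] There is an independent set that contains, from each quintuple, both $v_t$ and $v_{t+2}$ for some $t\in\Z_5$ depending on the quintuple.
\item[No:] Every independent set contains at most $5\e b$ of the $5b$ entries.
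\end{description}
\end{lem}

\section{Hardness of Approximation}

This section proves our two hardness theorems.

\begin{thm}
\label{thm:gsm}
Gap$_c$-3G-MSS is NP-hard for every constant $c$ with $3/4<c<1$.
\end{thm}

\begin{thm}
\label{thm:psa}
Gap$_c$-3PSA-MSS is NP-hard for every constant $c$ with $1/2<c<1$.
\end{thm}

\subsection{The Embedding for 3GSM}

Let $(X,h)$ be an instance of the problem in Lemma~\ref{lem:cover}. Fix $\delta>0$ and a positive integer $L$ with $3/4+q\delta+3/L\le c$. Fix also $r\ge q$ and a map $\tau:\Z_r\times\Z_r\to[q]$ that takes all $q$ values on every product of two sets of size at least $\delta r$. A random map fails with probability at most $4^rq(1-1/q)^{\delta^2r^2}$, so such a map exists for a large constant $r$.

For each $(\ell,x,i)\in[4L]\times X\times\Z_r$, create a \dft{household} consisting of a woman, a man and a dog. Its \dft{layer} is $\ell$. A layer has $m=r\abs{X}$ households, and $n=4Lm$. Layers $1,\dots,L$ form the \dft{pool}, and the higher layers are \dft{outer}. Within a household, the woman \dft{favors} the man, the man favors the dog, and the dog favors the woman.

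There are five kinds of triples.
\begin{itemize}
\item A \dft{couple triple} consists of two members of an outer household (the \dft{couple}) and a \dft{helper} from a different layer.
\item A \dft{cross triple} consists of a woman, a man or dog (her \dft{partner}) from an outer layer lower than hers, and a \dft{helper} from the pool.
\item A \dft{selection triple} consists of the man and dog of $(\ell,x,i)$ and the woman of $(\ell,h(x,s),i+s)$, for some $s\in[q]$. Its \dft{value} is $s$, which is well defined since $r\ge q$. Its \dft{base} is $\ell$.
\item A \dft{test triple} consists of the man of $(\ell,x,i)$, the dog of a different household $(\ell,x',i')$ with $x'$ in the class of $x$, and a woman from a layer higher than $\ell$. Its value is $\tau(i,i')+\frac12$ and its base is $\ell$.
\item Every other triple is \dft{residual}.
\end{itemize}
The kinds are disjoint. Selection triples meet one layer and cross triples meet three. Couple and test triples meet two layers, and of these only couple triples contain two members of a household.

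Players rank their triples in the following blocks, best first.
\begin{center}
\begin{tabular}{l|l}
women & as helper, \ in a couple, \ cross, \ residual, \ test, \ selection\\
\hline
men, dogs & as helper, \ test or selection, \ as partner, \ in a couple, \ residual
\end{tabular}
\end{center}
Within the blocks the following rules apply.
\begin{enumerate}
\item[(P1)] A member of a couple prefers being coupled with the player they favor. For a fixed couple, both members prefer a helper from a lower layer.
\item[(P2)] Among cross triples, the woman prefers a helper from a lower layer. The partner prefers a woman from a higher layer and, subject to that, a helper from a lower layer.
\item[(P3)] Among residual triples, men and dogs prefer a woman from a higher layer.
\item[(P4)] Among test and selection triples, men prefer higher values and dogs prefer lower values. At equal value, both prefer a woman from a higher layer. Among test triples, women prefer a lower base.
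\end{enumerate}
Call the resulting instance $P$.

\begin{lem}
\label{lem:gsm}
The embedding has the following properties.
\begin{enumerate}
\item In the Yes case, $\MSS(P)=n$.
\item In the No case, $\MSS(P)\le(3/4+q\delta)n+12m$.
\end{enumerate}
\end{lem}

\begin{proof}
For the first claim, suppose $h_s$ is a bijection. Put the man and dog of each household $(\ell,x,i)$ in their selection triple of value $s(x)$. This uses every woman exactly once. Every couple, cross or residual triple contains a man or dog who is not its helper, and that player prefers his selection triple. Now consider a test triple or an unused selection triple. Its man and dog currently have the same value, and this differs from the value of the triple. By (P4), one of them refuses it. So the marriage is stable.

For the second claim, let $S$ be a stable submarriage. Call a matched player \dft{free} if that player is not a helper in $S$. A free player prefers every triple in which they would be the helper.

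Suppose the free players of some gender lie in at most one layer. Then all but at most $m$ triples of $S$ have a helper of that gender, and such triples contain outer players of both other genders. Hence $\abs{S}\le3Lm+m=3n/4+m$. We may therefore assume that each gender has free players in at least two layers.

\medskip\noindent\textbf{Step 1: anchors.}
An \dft{anchor} is a matched outer player whose triple lies in that player's block ``in a couple'' or in a later block. Thus the anchors are the free outer women, together with the outer men and dogs who are in a couple or in a residual triple. We claim that
\begin{equation}
\label{eq:anchor}
\text{any two anchors in the same household form a couple in $S$.}
\end{equation}
Otherwise, name the two anchors $u,v$ so that $u$ favors $v$, and let $w$ be the third member of the household. If $v$ is in no couple, then $u$ and $v$ both prefer to be coupled with each other. If $v$ is coupled with $w$, then $u$ is in no couple, and $w$ and $u$ both prefer to be coupled with each other. In either case a free helper from another layer completes an unstable triple. This proves \eqref{eq:anchor}.

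Suppose some gender has no free player in the pool. Then every triple of $S$ contains an anchor. This is immediate for couple and cross triples. In any other triple, the member of that gender is free and hence outer. If the triple is residual, that member is an anchor. If it is a test or selection triple, no member is in a higher layer than the woman, so she is an anchor. By \eqref{eq:anchor} we get $\abs{S}\le3Lm=3n/4$. From now on, assume that each gender has a free player in the pool.

\medskip\noindent\textbf{Step 2: helpers.}
No helper lies in a higher layer than a free pool player of the same gender. Otherwise, substituting that player for the helper gives an unstable triple, by (P1) or (P2). In particular, all helpers lie in the pool. Call a layer \dft{mixed} if it contains a helper and a free player of the same gender. Each gender accounts for at most one mixed layer, so there are at most three.

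Let $\psi$ be the highest base of a test or selection triple in $S$, with $\psi=0$ if there is none. Suppose $\psi\le L$. Assign to each triple of $S$ its pool players and the households of its anchors. By \eqref{eq:anchor}, no object is assigned to two triples. A couple or cross triple receives a helper and a household, a test or selection triple receives its man and dog, and a residual triple receives three objects. There are $3Lm$ pool players and $3Lm$ outer households, so $\abs{S}\le 3Lm=3n/4$. From now on, assume $\psi>L$.

\medskip\noindent\textbf{Step 3: the layers below $\psi$.}
Let $a^*$ be the woman of a triple of $S$ with base $\psi$. Her layer is at least $\psi$. She prefers every triple containing her to her own, except possibly test and selection triples with base at least $\psi$. This has four consequences.

\emph{(a) Every couple of $S$, and the woman of every cross triple of $S$, lies in layer $\psi$ or higher.}
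Otherwise, let $u$ be a man or dog in the offending couple, or the partner in the offending cross triple. Then $u$ is outer and lies below layer $\psi$. So $a^*$, $u$ and a free pool player of the third gender form a cross triple. It is unstable by the order of the blocks and (P2).

\emph{(b) The woman of every test triple of $S$ lies in layer $\psi$ or higher.}
Otherwise the base is below $\psi$, and replacing her by $a^*$ gives an unstable test triple, by (P4).

\emph{(c) In every residual triple of $S$, either the woman or both of the other members lie in layer $\psi$ or higher.}
If the woman lies below $\psi$, replace her by $a^*$. The man and dog prefer the new triple: by (P3) if it is residual, and by the order of the blocks if it is not. So $a^*$ must refuse it, which means that it has a base and this base is at least $\psi$.

\emph{(d) Each layer $\ell<\psi$ contains at most $(2/3+q\delta)m$ selection triples of $S$.}
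Call $(x,s)$ \dft{heavy} if, for at least $\delta r$ indices $i$, the man and dog of $(\ell,x,i)$ are in a selection triple of $S$ of value $s$. Suppose that $(x,s)$ and $(x',s')$ are heavy, with $x,x'$ in the same class and $s<s'$. By the choice of $\tau$, there are corresponding indices $i,i'$ with $\tau(i,i')=s$. The two households differ because their values do. Hence $a^*$, the man of $(\ell,x,i)$ and the dog of $(\ell,x',i')$ form a test triple of value $s+\frac12$, and this triple is unstable. So all heavy pairs agree with a single labeling. Since we are in the No case, their triples use at most $\frac23\abs{X}r=\frac23m$ women. The other pairs account for at most $q\delta m$ triples.

\medskip\noindent\textbf{Step 4: counting.}
Set aside the at most $12m$ triples of $S$ that meet layer $\psi$ or a mixed layer. Each remaining selection triple pays $1$ to its layer, which is below $\psi$. Each other remaining triple makes the following payments, always to the layer of the household or player concerned:
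\begin{itemize}
\item $3/4$ for each household above layer $\psi$ in which it has an anchor;
\item $1/4$ for its helper, if it has one;
\item $1/8$ for each man or dog below layer $\psi$, if it is a test or residual triple.
\end{itemize}
Every remaining triple pays at least $1$. For couple and cross triples this follows from (a), and for test triples from (b). By (c), a residual triple either has its woman above $\psi$ and its other members below, or has at least two members above $\psi$. In the latter case these are anchors, and they lie in different households by \eqref{eq:anchor}.

A layer above $\psi$ receives at most $3m/4$, by \eqref{eq:anchor}. A layer below $\psi$ with no selection triple receives at most $1/4$ per player, so again at most $3m/4$. Finally, consider a layer below $\psi$ that is not mixed and has $y\ge1$ selection triples. It has free players of all genders, and hence no helpers. By (d) it receives at most
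\[
y+\frac{2(m-y)}{8}=\frac m4+\frac{3y}{4}\le\Bigl(\frac34+q\delta\Bigr)m .
\]
Summing over the layers proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gsm}]
The parameters $q,\delta,L,r,\tau$ depend only on $c$, so $P$ is computable in polynomial time. Since $12m=3n/L$, Lemma~\ref{lem:gsm} gives $\MSS(P)=n$ in the Yes case and $\MSS(P)\le cn$ in the No case. Now apply Lemma~\ref{lem:cover}.
\end{proof}

\subsection{Cells with Room for One Triple}

A \dft{cell} is a finite set of players with a list of \dft{coalitions}, each having two or three members. A set of three players is listed at most once, but a pair may be listed several times. Each coalition gives a positive \dft{score} to each of its members.

A \dft{part} is either a coalition or a single \dft{idle} player, whose score is $0$. A collection of disjoint parts is \dft{blocked} if some coalition, formed from players in those parts, gives each of its members a strictly higher score. A cell is \dft{exclusive} if
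\begin{enumerate}
\item[(E1)] any two disjoint parts that are not both idle players are blocked, and
\item[(E2)] any three idle players are blocked.
\end{enumerate}
In an exclusive cell, an unblocked collection therefore consists of a single coalition or of at most two idle players. Appendix~\ref{app:cells} constructs the following cells.

\begin{lem}
\label{lem:six}
There is an exclusive cell $\Gamma_6$ on $\Z_5\cup\set{*}$ in which no pair is listed twice and no pair $\set{t,t+2}$ is a coalition.
\end{lem}

\begin{lem}
\label{lem:seven}
There is an exclusive cell $\Gamma_7$ on seven players in which each pair is listed at most three times.
\end{lem}

We turn cells into 3PSA preferences as follows. Suppose the players are partitioned into cells in which each pair is listed at most $k$ times. Separately for each cell, color the players outside it with $k$ colors. For each listed pair, fix a surjection from the colors onto the listings of that pair.

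A three-member coalition is \dft{represented} by the triple of its members. A two-member coalition is represented by each triple consisting of its members and an outside \dft{helper} whose color is mapped to that listing. Each triple represents at most one coalition. Preferences \dft{conform} to the cells if every player ranks first the triples in which they are the helper, and ranks the triples representing their own coalitions in order of score.

Given a submatching $S$, call a matched player \dft{free} if they are not a helper. Call a matched player \dft{idle} if they rank their triple below all triples representing their own coalitions. A cell is \dft{bad} if some color appears on no free player outside it.

\begin{lem}
\label{lem:count}
Suppose the preferences conform to $g$ exclusive cells, each with at most seven players. Let $S$ be stable, with $\beta$ bad cells. Then at most $g+7\beta$ triples of $S$ represent a coalition or consist of three idle players.
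\end{lem}

\begin{proof}
Take a cell that is not bad. Its coalitions represented in $S$ and its idle players are disjoint parts. If a coalition blocked them, it would yield an unstable triple, after adding a free helper of a suitable color if necessary. So the cell has either one represented coalition and no idle player, or no represented coalition and at most two idle players.

Discard the at most $7\beta$ triples that meet bad cells. Let each remaining triple of the stated kinds pay $1$ to the cell of its coalition, or $1/3$ to the cell of each of its three idle members. No cell receives more than $1$.
\end{proof}

\subsection{The Embedding for 3PSA}

Take an instance of the problem in Lemma~\ref{lem:quint}. By repeating the list, assume $b\ge\abs{V(H)}/\e$. For each quintuple $(v_z)$, create a \dft{bundle} of three copies of $\Gamma_6$, indexed by $j\in\Z_3$. Write $z^j$ for player $z$ in copy $j$. For $z\in\Z_5$, this player \dft{carries} the vertex $v_z$. There are $3b$ cells, and $n=6b$. We use $k=1$ color.

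Besides the triples representing coalitions, we single out two kinds of triples. Both meet three different cells. A \dft{conflict triple} consists of players from three different bundles, each carrying a vertex, such that the set of these vertices is an edge of $H$. The \dft{switch triples} of a bundle are
\[
F_{s,j}=\bigl(s^j,\ (s+4)^{j+1},\ (s+1)^{j+2}\bigr),\qquad
G_{s,j}=\bigl((s+2)^j,\ (s+3)^{j+1},\ *^{j+2}\bigr)
\]
for $s\in\Z_5$ and $j\in\Z_3$. The first member of a switch triple is its \dft{leader}. Each player ranks triples in the following blocks, best first:
\begin{enumerate}
\item triples in which the player is the helper;
\item switch triples the player does not lead, with the third position in an $F$-triple preferred to the second position in an $F$-triple;
\item triples representing the player's own coalitions, in order of score;
\item conflict triples;
\item switch triples the player leads, with the $F$-triple preferred to the $G$-triple;
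\item all other triples.
\end{enumerate}
These preferences $P$ conform to the cells.

\begin{lem}
\label{lem:psa}
The embedding has the following properties.
\begin{enumerate}
\item In the Yes case, $\MSS(P)=n$.
\item In the No case, $\MSS(P)\le(1/2+8\e)n$.
\end{enumerate}
\end{lem}

\begin{proof}
In the Yes case, choose for each bundle a $t$ such that $v_t$ and $v_{t+2}$ lie in the independent set. The six triples $F_{t,j},G_{t,j}$ partition the bundle. Let $M$ be the resulting matching. Its leaders are the players $t^j$ and $(t+2)^j$, who hold triples from block 5. Everyone else holds a triple from block 2.

A triple representing a coalition can be unstable only if every member of the coalition is a leader in $M$. This is impossible, because $\set{t,t+2}$ is not a coalition. An unstable conflict triple would also consist of leaders, but the vertices they carry form an independent set. Nobody prefers a triple from block 6.

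It remains to consider $F_{s,j}$ and $G_{s,j}$ with $s\ne t$. Such a triple can be unstable only if its first member is a leader in $M$. For $G_{s,j}$ this forces $s+2=t$, and that player prefers leading $F_{t,j}$. For $F_{s,j}$ it forces $s=t+2$. The second member is then $(t+1)^{j+1}$, who holds the third position of an $F$-triple in $M$ and prefers it. So $M$ is stable.

In the No case, let $S$ be stable. We may assume $\abs{S}\ge4$, since $n\ge6$. Then at least eight players are free, so no cell is bad. Every triple of $S$ that is not a switch triple represents a coalition or has three idle members. By Lemma~\ref{lem:count}, there are at most $3b$ such triples.

Call a vertex \dft{frequent} if it is carried by leaders of switch triples of $S$ in at least three bundles. Suppose some edge of $H$ consists of frequent vertices. We can then greedily choose three leaders from different bundles whose vertices make up that edge, repeating a vertex if the edge has fewer than three. They form an unstable conflict triple. Hence the frequent vertices form an independent set, and at most $15\e b$ players carry them. Any other vertex is carried by leaders in at most two bundles, so by at most $30$ leaders. Therefore
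\[
\abs{S}\le3b+15\e b+30\abs{V(H)}\le3b+45\e b\le(1/2+8\e)n. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:psa}]
The embedding is computable in polynomial time. Choose $\e$ with $1/2+8\e\le c$ and apply Lemmas~\ref{lem:quint} and~\ref{lem:psa}.
\end{proof}

\section{How Small Can a Maximum Stable Submatching Be?}

A \dft{fractional matching} of a hypergraph gives the edges nonnegative weights $x_e$ that sum to at most $1$ at every vertex. A vertex is \dft{saturated} if this sum is $1$. We use two published theorems.
\begin{itemize}
\item (Aharoni and Fleiner \cite{AF03}, using Scarf's lemma \cite{Scarf67}.) If each vertex strictly ranks its edges, there is a fractional matching $x$ such that every edge $e$ contains a vertex $v$ with $\sum_{f\ni v,\ f\succeq_v e}x_f=1$.
\item (F\"uredi \cite{Furedi81}.) A $3$-uniform hypergraph with a fractional matching of total weight $w$ has a matching of size at least $3w/7$. If it is $3$-partite, it has one of size at least $w/2$.
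\end{itemize}
The following bounds are a direct combination of the two. Berger and Holzman \cite{BH26} use stable fractional matchings in a similar spirit for a different relaxation of stability.

\begin{prop}
\label{prop:floor}
Every 3GSM instance has $\MSS(P)\ge n/2$, and every 3PSA instance has $\MSS(P)\ge(3n-2)/7$. Consequently, Gap$_c$-3G-MSS for $c<1/2$ and Gap$_c$-3PSA-MSS for $c<3/7$ are solvable in polynomial time.
\end{prop}

\begin{proof}
Apply the first theorem to the hypergraph of all triples. Every triple $e$ has a saturated member who likes each of their positive-weight triples at least as much as $e$. So every matching inside the support of $x$ is stable.

Since every triple has a saturated member, in 3GSM some gender is entirely saturated, and $x$ has total weight $n$. In 3PSA at most two players are unsaturated, so $x$ has total weight at least $(3n-2)/3$. F\"uredi's theorem, applied to the support of $x$, gives both bounds. For the stated values of $c$, only finitely many instances satisfy $\MSS(P)\le cn$.
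\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extremal}]
The lower bound is Proposition~\ref{prop:floor}. For the upper bound, take $g=\lceil3n/7\rceil$ copies of $\Gamma_7$. For each cell independently, color the outside players independently and uniformly with three colors.

Let $g\ge7$, and let $W$ be a set of at least $2g$ players. At least $g$ of them lie outside any given cell, and these miss some color with probability at most $3(2/3)^g$. So the probability that some such $W$ misses a color for each of $13$ different cells is at most
\[
2^{7g}\,g^{13}\,\bigl(3(2/3)^g\bigr)^{13}=(3g)^{13}\bigl(2^{20}/3^{13}\bigr)^g .
\]
This tends to $0$, because $2^{20}<3^{13}$. For large $g$, fix colorings for which this event does not occur.

Choose conforming preferences in which every player ranks last the triples that represent no coalition. Let $S$ be stable with $\abs{S}\ge g$. It has at least $2g$ free players, so at most $12$ cells are bad. Every triple of $S$ represents a coalition or has three idle members, so Lemma~\ref{lem:count} gives $\abs{S}\le g+84$. Finally, delete any $7g-3n$ players. Every stable submatching of the smaller instance is also a stable submatching of the original one, so the bound persists.
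\end{proof}

\section{Concluding Remarks and Open Questions}

Our results do not locate the exact points at which the gap problems become hard.

\begin{open}
What is the complexity of Gap$_c$-3G-MSS for $1/2\le c\le3/4$, and of Gap$_c$-3PSA-MSS for $3/7\le c\le1/2$?
\end{open}

Substituting $\Gamma_7$ for $\Gamma_6$ does not settle the second question. Our complete matching needs one leader for every three players, and an exclusive cell has room for at most two.

For three genders the worst-case size also remains open. Proposition~\ref{prop:floor} and the No instances of Lemma~\ref{lem:gsm} show that $\liminf_n\min_P\MSS(P)/n$ lies between $1/2$ and $3/4$.

\begin{open}
Does every 3GSM instance have a stable submarriage with $(3/4-o(1))n$ families?
\end{open}

\appendix

\section{Hardness of the Source Problems}
\label{app:sources}

\subsection{The covering problem}

A Label Cover instance is a biregular bipartite graph $(U,V,E)$ with a map $\pi_e:[q]\to[q']$ on each edge. Labels in $[q]$ for $U$ and in $[q']$ for $V$ satisfy an edge $e=uv$ if $\pi_e$ sends the label of $u$ to the label of $v$. For suitable constants $q,q'$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a $10^{-5}$ fraction can \cite{AS98,ALMSS98,Raz98}; see \cite[Theorem 3.1]{DGKR05}. We apply Feige's partition construction \cite{Feige98} to this problem.

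\begin{proof}[Proof of Lemma~\ref{lem:cover}]
A \dft{star} is a sequence $\sigma=(e_1,\dots,e_6)$ of edges, not necessarily distinct, with a common endpoint in $V$. Let $X$ consist of all $(\sigma,i,j)$ with $\sigma$ a star, $i\in[6]$ and $j\in[6^{q'-1}]$. The class of $(\sigma,i,j)$ is the endpoint of $e_i$ in $U$. Let $Y$ consist of all $(\sigma,\varphi)$ with $\varphi:[q']\to[6]$. Then $\abs{Y}=\abs{X}$, and we identify the two sets by any bijection. Define $h((\sigma,i,j),s)=(\sigma,\varphi)$, where $\varphi$ is the $j$th function in lexicographic order with $\varphi(\pi_{e_i}(s))=i$.

Fix labels for $U$. For a star $\sigma$, let $y_i$ be the image under $\pi_{e_i}$ of the label of the endpoint of $e_i$ in $U$. The element $(\sigma,\varphi)$ has one preimage for each $i$ with $\varphi(y_i)=i$. If the labels extend to satisfy all edges, then $y_1=\dots=y_6$, so every element has exactly one preimage.

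In the other case, choose a star uniformly. For $i\ne i'$, the values $y_i,y_{i'}$ are independent and identically distributed given the center $v$. The conditional probability that they agree is at most the probability of their most likely value. Labeling each $v$ with that value shows that $\Pr[y_i=y_{i'}]\le10^{-5}$. When the six values are distinct, a $1-(5/6)^6<0.6652$ fraction of the elements $(\sigma,\varphi)$ have a preimage. So the image has density at most $0.6652+15\cdot10^{-5}<2/3$.
\end{proof}

\subsection{The quintuple problem}

We use the following result, which is the case $k=3$ of the construction in \cite[Section 4, Lemmas 4.2 and 4.3]{DGKR05}.

\begin{thm}[Dinur, Guruswami, Khot and Regev]
For every $\e>0$ there are a rational $p\in[2/5,1/2)$ and constants $l,\rho$ for which the following problem is NP-hard. The input has disjoint sets of variables $X_1,\dots,X_l$, a label set $\Sigma_x$ of size at most $\rho$ for each variable $x$, and a hypergraph $H$ with edges of at most three vertices. The vertices are the pairs $(x,W)$ with $W\subseteq\Sigma_x$. For $x\in X_i$, this vertex has weight
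\[
p^{\abs{W}}(1-p)^{\abs{\Sigma_x\setminus W}}\big/\bigl(l\abs{X_i}\bigr).
\]
In the Yes case, there are labels $\lambda(x)\in\Sigma_x$ such that $\set{(x,W):\lambda(x)\in W}$ is independent. In the No case, every independent set has weight at most $\e$.
\end{thm}

\begin{proof}[Proof of Lemma~\ref{lem:quint}]
Fix a multiple $d$ of $5$ such that $pd$ is an integer. Choose uniformly an index $i\in[l]$, a variable $x\in X_i$ and a function $f:\Sigma_x\to\Z_d$. Define a quintuple by
\[
v_{2u}=\Bigl(x,\ \bigl\{a\in\Sigma_x: f(a)+ud/5\in\set{0,\dots,pd-1}\bigr\}\Bigr),\qquad u\in\Z_5,
\]
with addition in $\Z_d$. The probabilities of these choices have a common denominator of polynomial size. We can therefore write down a polynomially long list of quintuples whose uniform distribution is the one just described. Each entry is distributed according to the vertex weights, which proves the No case.

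In the Yes case, there is a $u$ with $f(\lambda(x))+ud/5\in\set{0,\dots,d/5-1}$. Since $p\ge2/5$, the sets defining $v_{2u}$ and $v_{2u+2}$ both contain $\lambda(x)$. Take $t=2u$.
\end{proof}

\section{Construction of the Cells}
\label{app:cells}

\subsection{Six players}

The players are $\Z_5\cup\set{*}$. In the table, $i$ ranges over $\Z_5$ and $(k_0,\dots,k_4)=(5,3,4,2,1)$.
\begin{center}
\begin{tabular}{l|l|l}
coalition & members & scores, in the same order\\
\hline
$I_i$ & $i,\ i+1,\ i+2$ & $11,\ 8,\ 4$\\
$J_i$ & $i,\ i+1,\ i+3$ & $9,\ 5,\ 7$\\
$K_i$ & $i,\ i+1,\ *$ & $10,\ 6,\ k_i$\\
\hline
$N_i$ & $i,\ i+2,\ *$ & $3,\ 3,\ 7$\\
$Q_{ij}$ & $i,\ j$ & $2,\ 2$\\
$R_i$ & $i,\ *$ & $1,\ 6$
\end{tabular}
\end{center}
The cell $\Gamma_6$ includes $Q_{ij}$ only for the five pairs $\set{i,i+1}$. The cell $\Gamma_6^+$ includes it for all ten pairs in $\Z_5$. Coalitions of types $N$, $Q$ and $R$ are \dft{minor}. Three facts will be used repeatedly.
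\begin{enumerate}
\item[(F1)] A coalition $I_i$ or $J_i$, together with another player $z\in\Z_5$ whose score is below $4$, is blocked. By rotation, take $i=0$. For $I_0$, the blocking coalition is $I_1$ if $z=3$ and $J_1$ if $z=4$. For $J_0$, it is $I_0$ if $z=2$ and $J_3$ if $z=4$.
\item[(F2)] Three players of $\Z_5$ with scores below $4$ are blocked, since they form a coalition of type $I$ or $J$.
\item[(F3)] The coalition $I_{i+2}$, together with player $i+1$ at a score below $7$, is blocked by $J_{i+3}$. Indeed, $J_{i+3}$ raises $i+3$ from $8$ to $9$, raises $i+4$ from $4$ to $5$, and gives $i+1$ the score $7$.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:six}]
We show that both $\Gamma_6$ and $\Gamma_6^+$ are exclusive. Any three players form a coalition, which gives (E2). For (E1), take two disjoint parts that are not both idle.

\emph{One part is $I_i$ or $J_i$.} If the other is minor or is an idle player of $\Z_5$, use (F1). If it is the idle player $*$, then $K_{i+1}$ blocks in the case of $I_i$, and $K_i$ blocks in the case of $J_i$. If it is $K_j$, then the first part is $I_{j+2}$, and (F3) applies.

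\emph{One part is $K_i$, and the other is minor or idle.} If the other is an idle player $z$, then $R_z$ blocks, because $k_i<6$. Otherwise it is a pair inside $\set{i+2,i+3,i+4}$. Then $I_i$ blocks if the pair contains $i+2$, and $J_{i+3}$ blocks if it does not.

\emph{Both parts are minor or idle.} If they contain three players of $\Z_5$, use (F2). Two possibilities remain. The first is $Q_{ij}$ with $*$ idle, which is blocked by the coalition on $\set{i,j,*}$. The second is $R_i$ with $j$ idle. This is blocked by $Q_{ij}$ if $j=i\pm1$, and otherwise by the coalition of type $N$ on $\set{i,j,*}$.
\end{proof}

In $\Gamma_6^+$ every pair is a coalition. So in that cell \emph{any} two disjoint parts are blocked, even two idle players.

\subsection{Seven players}

To obtain $\Gamma_7$, add a player $\infty$ to $\Gamma_6^+$. Call the players, coalitions and parts of $\Gamma_6^+$ \dft{old}. Each new coalition consists of $\infty$ and the old players shown below. A coalition in row $j$ gives $\infty$ the score $12-j$, so $\infty$ prefers earlier rows.
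\begin{center}
\begin{tabular}{r|l|l|l}
row & old members & their scores & range\\
\hline
1 & $z$ & $0.5$ & $z\in\Z_5\cup\set{*}$\\
2 & $z,\ *$ & $3.6,\ 13$ & $z\in\set{0,1,2,3}$\\
3 & $z$ & $3.3$ & $z\in\set{0,1,2,3}$\\
4 & $4,\ 1$ & $3.6,\ 13$ & \\
5 & $4$ & $3.3$ & \\
6 & $i,\ i+1$ & $9.5,\ 5.5$ & $i\in\set{0,1}$\\
7 & $3,\ 0$ & $5.6,\ 13$ & \\
8 & $3$ & $5.3$ & \\
9 & $4,\ *$ & $13,\ 13$ & \\
10 & $4$ & $12$ & \\
11 & $*$ & $12$ &
\end{tabular}
\end{center}
No set of three players is listed twice, and no pair is listed more than three times.

\begin{proof}[Proof of Lemma~\ref{lem:seven}]
Any two disjoint old parts are blocked. This gives (E2), and it reduces (E1) to the case of a part $C$ containing $\infty$ and a disjoint old part $T$. We treat the idle player $\infty$ as row 12 and go through the rows in which $C$ may lie.

\emph{Row 1.} Some old coalition blocks $T$ together with the idle player $z$. All scores in old coalitions are at least $1$, so it still blocks when $z$ has score $0.5$.

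For all later rows, an idle $T$ is handled by a blocking coalition from row 1. So assume that $T$ is a coalition.

\emph{Rows 2 and 3.} If $*\in T$, then $C$ is in row 3, and row 2 with the same $z$ blocks. Otherwise $T$ has type $I$, $J$ or $Q$, and (F1) or (F2) applies.

For all later rows, suppose first that $T$ is minor. It contains a player $z\in\Z_5$ with score at most $3$. If $z\ne4$, row 3 blocks. If $z=4$, then $C$ is not in row 4 or 5, and row 5 blocks. So assume that $T$ has type $I$, $J$ or $K$.

\emph{Rows 4 and 5.} Types $I$ and $J$ are covered by (F1). If $T=K_2$, then $I_2$ blocks. Otherwise $T$ is $K_0$ or $K_1$, so it contains player $1$. Then $C$ is in row 5, and row 4 blocks.

\emph{Row 6.} Here $T$ is $I_{i+2}$, $K_{i+2}$ or $K_{i+3}$. In the first case use (F3). In the other two $K_i$ blocks, because $k_0>k_2,k_3$ and $k_1>k_3,k_4$.

\emph{Rows 7 and 8.} If $0\in T$, then $C$ is in row 8, and row 7 blocks. Otherwise $T\subseteq\set{1,2,4,*}$, so $T$ is $J_1$ or $K_1$. For $J_1$, row 6 with $i=1$ blocks. For $K_1$, the coalition $K_2$ blocks: it raises player $2$ from $6$ to $10$, player $3$ from at most $5.6$ to $6$, and $*$ from $3$ to $4$.

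\emph{Rows 9 to 12.} If $4\in T$, then $C$ is in row 11 or 12, and row 10 blocks. If $*\in T$, then $C$ is in row 10 or 12, and row 9 or row 11 blocks, respectively. Otherwise $T\subseteq\set{0,1,2,3}$, so $T$ is $J_0$, $I_0$, $I_1$ or $J_2$. For $J_0$, row 6 with $i=0$ blocks. For $I_0$, row 6 with $i=1$ blocks. In $I_1$ and $J_2$, player $3$ has score at most $5$, so row 8 blocks.
\end{proof}

\end{document}
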